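# On the threshold of feasibility based bounds tightening for random linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

FBBT (Feasibility-Based Bounds Tightening) shrinks variable ranges by propagating one constraint at a time. We ask how many random linear equations it needs in order to shrink ranges to points, starting from a box with a solution in its interior. For rows drawn from any finite Poisson process and a cube centred at a solution, we determine the exact law of the limit box in terms of $n$ independent exponential variables. We apply this to rows with $k\ge3$ randomly placed, independent coefficients, drawn from a family that includes the uniform, Gaussian and Laplace laws. When $k\to\infty$, there is a sharp transition from no range to almost all ranges shrinking to points. It occurs at $e^{-\gamma}$ diagonally dominant rows per variable, where $\gamma$ is Euler's constant. For dense uniform rows this means $e^{-\gamma}n!$ equations, and the critical window is Gaussian. For each fixed $k$, we prove a sharp threshold for a positive fraction of the ranges to shrink to points. For uniform coefficients we locate it up to a relative error exponentially small in $k$. With random right-hand sides, the same thresholds decide whether FBBT detects infeasibility from arbitrarily large boxes.

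*Keywords:* range reduction, constraint propagation, random linear systems, phase transition.

## 1 Introduction

FBBT (Feasibility-Based Bounds Tightening) is the cheapest of the standard range reduction methods in global optimization. It solves each constraint for each variable in interval arithmetic, intersects the result with the current range, and repeats. The boxes decrease to a *limit point*, which need not be reached in finite time. Belotti, Cafieri, Lee and Liberti [2] showed that, for linear constraints, a nonempty limit point can be computed by one LP (Linear Program). We study how tight this limit typically is.

Consider equations $Ax=b$ in $n$ variables, with a solution in the interior of the initial box. A variable *collapses* if its limit range is a point. A variable is *dominant* in a row if the modulus of its coefficient exceeds the sum of the other moduli. Let each row have $k\ge3$ nonzero entries in random positions. Let these entries be independent, with density proportional to $\exp(-|a|^\beta)$ for a fixed $\beta\ge1$, or uniform on $[-1,1]$. Let $c$ be the expected number of rows in which a given variable is dominant. We prove that the following hold w.h.p. (with probability tending to one as $n\to\infty$).

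1. If $k\to\infty$, no variable collapses for $c<e^{-\gamma}=0.5614\ldots$, and all but a vanishing fraction collapse for $c>e^{-\gamma}$ (Thm. 4.3).
2. If $k=n$, the transition is all or nothing (Thm. 4.2). Above the threshold FBBT converges to the solution. Below it, every side of a cube centred at the solution keeps a fraction $1-O(\log n/n)$ of its length. For uniform coefficients the threshold is $e^{-\gamma}n!$ equations.
3. If $k$ is fixed, there is a constant $c_k$ below which no variable collapses and above which a positive fraction collapse (Thm. 5.2). For uniform coefficients and $k=10$, this happens between $184{,}900$ and $185{,}800$ equations per variable (Prop. 5.3).

All three results rest on an identity in distribution that is exact for every $n$ (Thm. 3.2). It replaces the whole random matrix by one exponential variable per column.

### 1.1 Literature review

#### 1.1.1 The limit point

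The LP description of the limit is due to the authors of [2] and, independently, to Bordeaux et al. [3]. The latter also prove that the existence of a nonempty fixed point is NP-complete over the integers. Range reduction is surveyed in [15], and the progress of propagation towards its limit is measured in [17]. We know of no earlier result on the distribution of the limit box, or on a collapse threshold, for random real coefficients and an interior solution.

#### 1.1.2 Diagonal dominance

For square matrices, the theorem of Camion and Hoffman [4] implies that the cone $K(A)$ of Sect. 2 is trivial exactly when a row permutation and a column scaling make $A$ strictly diagonally dominant. In a random system, the difficulty is that the scaling can be chosen after seeing all the rows. Our Lemma 3.4 is the usual Collatz–Wielandt comparison for monotone homogeneous maps; see [8].

#### 1.1.3 Propagation on random instances

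Bound propagation is used to recover sparse nonnegative vectors from sparse $0$–$1$ measurements [5, 12]. There the solution lies on the boundary of the box, and exact recovery takes finitely many steps. With an interior solution and $k\ge3$, every range keeps a positive width at every step. A finite-depth analysis by recursive distributional equations [1] therefore does not by itself decide collapse. Fixed points of related operators with sampled constraints are studied in [6], asymptotically in the number of samples.

Exponential thresholds appear in Sellke's construction of epidemics [16], and random cascades are represented by random thresholds in [10]. Both concern agents that are either reached or not. Thm. 3.2 is an analogue for continuous ranges, where each row also acts on all of its variables. Its proof uses the standard derivative formula for Poisson expectations [11, Ch. 19].

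### 1.2 Motivation

Thm. 3.3 of [2] gives a sufficient condition for FBBT not to terminate. Its main hypothesis is that the limit box has lower dimension than the initial box, that is, some variable collapses. To produce such instances, [2, Sect. 5.1] uses a dense, invertible block of equations with random coefficients. This block determines its variables, yet only 36 of the 190 instances showed the drop in dimension. One is led to ask how many random equations would force it. OBBT (Optimality-Based Bounds Tightening) needs only $n$ dense equations, so the answer also measures the gap between the two methods.

### 1.3 Contents

Sect. 2 reduces collapse to a property of a cone. Sect. 3 gives the law of the limit point. Sect. 4 treats long rows, and Sect. 5 rows of fixed length. Sect. 6 deals with infeasibility, and Sect. 7 concludes.

## 2 FBBT on linear equations

We write $[n]=\{1,\dots,n\}$ and order vectors componentwise. All boxes are compact.

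### 2.1 Stable boxes

On $Ax=b$, one iteration of FBBT replaces each range $X_j$ by

$$X_j\cap\bigcap_{i:\,a_{ij}\ne0}\frac1{a_{ij}}\Big(b_i-\sum_{l\ne j}a_{il}X_l\Big). \tag{1}$$

A box is *stable* if (1) leaves it unchanged. The limit point from $X^0$ is the greatest stable box in $X^0$, possibly empty [2, Sect. 3].

For a row $a$, define

$$R_{a,j}=\Big\{w\in\mathbb R^n_+ : |a_j|w_j\le\sum_{l\ne j}|a_l|w_l\Big\},\qquad C_a=\bigcap_{j\le n}R_{a,j}.$$

Let $K(A)$ be the intersection of the cones $C_a$ over the rows of $A$. It is closed, and closed under componentwise maxima. Hence $K(A)\cap[0,1]^n$ has a greatest element $w^*$. Put

$$Z=Z(A)=\{j: w_j^*=0\}=\{j: w_j=0\text{ for all }w\in K(A)\}.$$

### 2.2 Collapsing variables

**2.1 Lemma**
*The width vector of any nonempty stable box belongs to $K(A)$. If $Ax^*=b$, the limit point from $x^*+[-M,M]^n$ is $x^*+M[-w^*,w^*]$. From any box with $x^*$ in its interior, the collapsing variables are exactly those in $Z$.*

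*Proof.* Taking widths in (1) gives the first claim. The map (1) preserves symmetry about $x^*$, and $x^*+[-w,w]$ is stable if and only if $w\in K(A)$. This gives the second claim. The third follows by monotonicity, since the initial box lies between two cubes centred at $x^*$. □

**2.2 Lemma**
*At least $|Z|$ rows of $A$ have their support in $Z$.*

*Proof.* Otherwise some $y\neq0$ supported in $Z$ is orthogonal to all those rows. Let $w=w^*+\varepsilon|y|$. For a row $a$ supported in $Z$, the triangle inequality gives $w\in C_a$.

Consider any other row $a$. If $j\notin Z$, then $w\in R_{a,j}$, because $w_j=w^*_j$ and $w\ge w^*$. If $j\in Z$, the inequality defining $R_{a,j}$ is strict at $w^*$, so it holds at $w$ for small $\varepsilon>0$. Thus $w\in K(A)$, although $w$ does not vanish on $Z$. □

## 3 The law of the limit point

Let $\nu$ be any finite Borel measure on $\mathbb R^n$, of mass $m$. The rows of $A$ form a Poisson process of intensity $\nu$: their number is Poisson with mean $m$, and they are independent with law $\nu/m$. Define

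$$\Lambda_j(w)=\nu\{a: w\notin R_{a,j}\}.$$

This is the expected number of rows that tighten $x_j$ in the box $x^*+[-w,w]$.

### 3.1 Adding one rule

A *$j$-rule* is a closed set $R\subseteq\mathbb R^n_+$ that contains $0$, is invariant under positive scaling, and has the following property: a point of $R$ stays in $R$ when coordinate $j$ is decreased within $\mathbb R_+$ or other coordinates are increased.

The sets $R_{a,j}$ are $j$-rules. So are the sets

$$\hat R_{j,e}=\{w:\Lambda_j(w)\le e\},\qquad e\ge0,$$

because $\Lambda_j$ is lower semicontinuous by Fatou's lemma. Rules are closed under componentwise maxima. Hence, for any intersection $K$ of rules, $K\cap[0,1]^n$ has a greatest element $\mathsf{top}(K)$.

Fix such a $K$ and let $u=\mathsf{top}(K)$. For $0\le t\le u_j$, let $u^j(t)$ be the greatest $w\in K\cap[0,1]^n$ with $w_j\le t$. The next lemma says that any added $j$-rule moves $u$ along the curve $u^j$.

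**3.1 Lemma**
*The curve $u^j$ is continuous. For every $j$-rule $R$, the set $\{t: u^j(t)\in R\}$ is an interval $[0,\tau(R)]$, and $\mathsf{top}(K\cap R)=u^j(\tau(R))$.*

*Proof.* Scaling $u$ shows that coordinate $j$ of $u^j(t)$ equals $t$. For $0\le s\le t$ with $t>0$, maximality gives

$$(s/t)\,u^j(t)\le u^j(s)\le u^j(t). \tag{2}$$

This proves continuity for $t>0$. Continuity at $0$ follows from monotonicity and closedness of $K$.

We have $u^j(0)\in R$. If $u^j(t)\in R$, then $(s/t)u^j(t)\in R$. The first inequality in (2) is an equality in coordinate $j$, so $u^j(s)\in R$. The set is therefore a closed interval starting at $0$.

Finally, let $w=\mathsf{top}(K\cap R)$. Then $w\le u^j(w_j)$, with equality in coordinate $j$, so $u^j(w_j)\in R$. Hence $w\le u^j(\tau(R))$. The reverse inequality holds by maximality of $w$. □

### 3.2 The exponential representation

Let $E_1,\dots,E_n$ be independent exponential variables of mean one. Define

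$$\hat w=\text{the greatest }w\in[0,1]^n\text{ such that }\Lambda_j(w)\le E_j\text{ for all }j. \tag{3}$$

**3.2 Theorem**
*For every $n$ and every finite measure $\nu$, the random vectors $w^*$ and $\hat w$ have the same law.*

*Proof.* Fix a bounded Borel function $\varphi$ on $[0,1]^n$. For $K$ and $u$ as above, write

$$\Delta_K(R)=\varphi(\mathsf{top}(K\cap R))-\varphi(u).$$

*Step 1: a row acts through one rule.* We claim that

$$\Delta_K(C_a)=\sum_j\Delta_K(R_{a,j}). \tag{4}$$

If $u\in C_a$, both sides vanish. Otherwise $u$ violates exactly one rule $R_{a,j}$, since at most one of several nonnegative numbers exceeds the sum of the rest. Then $\tau=\tau(R_{a,j})<u_j$. By continuity, the inequality defining $R_{a,j}$ is an equality at $u^j(\tau)$. Term $j$ is then a largest term of the row, so the other rules of the row also hold there. Thus $\mathsf{top}(K\cap C_a)=\mathsf{top}(K\cap R_{a,j})$, which proves (4).

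*Step 2: the two kinds of rule have the same mean effect.* For $t\in[0,u_j]$, Lemma 3.1 gives

$$\nu\{a:\tau(R_{a,j})<t\}=\Lambda_j(u^j(t))=\operatorname{Leb}\{e\in[0,m]:\tau(\hat R_{j,e})<t\}.$$

So $\tau$ has the same distribution under these two measures of mass $m$. For a $j$-rule $R$, the value $\Delta_K(R)$ depends only on $\tau(R)$. Together with (4), this gives

$$\int\Delta_K(C_a)\,\nu(da)=\sum_j\int_0^m\Delta_K(\hat R_{j,e})\,de. \tag{5}$$

*Step 3: interpolation.* Let $\sigma$ be the product of counting and Lebesgue measure on $[n]\times[0,m]$. On the disjoint union of this set and $\mathbb R^n$, take a Poisson process of intensity $\nu_s=s\nu+(1-s)\sigma$, where $s\in[0,1]$. To a point $\omega$ attach the set $R_\omega=C_a$ if $\omega=a$, and $R_\omega=\hat R_{j,e}$ if $\omega=(j,e)$. Let $K_s$ be the intersection of the attached sets. Then

$$\Theta(s):=\mathbb E\,\varphi(\mathsf{top}(K_s))=e^{-|\nu_s|}\sum_{r\ge0}\frac1{r!}\int\varphi\Big(\mathsf{top}\bigcap_{i\le r}R_{\omega_i}\Big)\,d\nu_s^{\otimes r},$$

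where $|\nu_s|$ is the total mass. The integrands are measurable, because each coordinate of $\mathsf{top}$ is upper semicontinuous in the points. They are uniformly bounded, so we may differentiate term by term. By (5),

$$\Theta'(s)=\mathbb E\int\Delta_{K_s}(R_\omega)\,(\nu-\sigma)(d\omega)=0.$$

At $s=1$ we have $\mathsf{top}(K_1)=w^*$. At $s=0$ only the first point on each segment $\{j\}\times[0,m]$ matters. Since $\Lambda_j\le m$, an empty segment has the same effect as $E_j>m$. So $\mathsf{top}(K_0)$ has the law of $\hat w$. □

**3.3 Example (Two variables)**
*Let $n=2$, and let $|a_2/a_1|$ have an atomless law on $(0,\infty)$. For $w\ne0$ we have $\Lambda_1(w)+\Lambda_2(w)=m$, and $\Lambda_1$ takes every value in $[0,m]$. So $\hat w\ne0$ exactly when $E_1+E_2\ge m$, which has probability $(1+m)e^{-m}$. This is also the probability of having at most one row, which is almost surely the condition for $w^*\ne0$.* □

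### 3.3 Certificates

For $S\subseteq[n]$, define $\Lambda^S_j$ like $\Lambda_j$, counting only rows supported in $S$.

**3.4 Lemma**
*(a) If $v>0$ and $\Lambda_j(v)\le E_j$ for all $j$, then $\hat w\ge v/\max_jv_j$.*
*(b) If $v\in(0,\infty)^S$ and $\Lambda_j^S(v)>E_j$ for all $j\in S$, then $\hat w$ vanishes on $S$.*

*Proof.* Part (a) follows from scale invariance. For (b), let $j\in S$ maximize $r=\hat w_j/v_j$. If $r>0$, then $\Lambda_j(\hat w)\ge\Lambda^S_j(\hat w)\ge\Lambda_j^S(rv)=\Lambda^S_j(v)>E_j$, contradicting (3). □

## 4 The threshold for long rows

### 4.1 The random model

From now on $3\le k\le n$ and $d=k-1$, and $\beta\in[1,\infty]$ is fixed. The number of rows is Poisson with mean $m$. Each row is supported on a uniformly random $k$-subset of $[n]$. Its nonzero entries are independent, with density proportional to $\exp(-|a|^\beta)$. For $\beta=\infty$ they are uniform on $[-1,1]$.

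Let $\xi_0,\dots,\xi_d$ be independent copies of the modulus of an entry. Put

$$q(t;v_1,\dots,v_d)=\mathbb P\Big(\sum_{l=1}^d\xi_lv_l<\xi_0t\Big),\qquad p=q(1;1,\dots,1),\qquad D=\frac{mk}n,\qquad c=Dp.$$

Thus $c$ is the expected number of rows in which a given variable is dominant, and

$$\Lambda_j(w)=D\operatorname{Avg}_L\,q(w_j;w_L), \tag{6}$$

where the average is over the $d$-subsets $L$ of $[n]\setminus\{j\}$.

Since $kp\le1$, we have $m\ge cn$. Since $Z$ grows when rows are added, the threshold values below are the same for a deterministic number of rows.

**4.1 Lemma**
*There are $\kappa=\kappa(k,\beta)\ge(d-1)/2$ and $C=C(\beta)$ with the following property. For positive $t,v_1,\dots,v_d$, let $s_l=\log(v_l/t)$ and $\bar s=\frac1d\sum_ls_l$. Then*

$$q(t;v)\le p\,e^{-\kappa\bar s}, \tag{7}$$

$$q(t;v)\ge p\,e^{-\kappa\bar s}\Big(1-C\sum_ls_l^2\Big)\quad\text{if all }|s_l|\le1. \tag{8}$$

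*For $\beta=\infty$ we have $p=1/k!$ and $\kappa=d$, and for all positive $t,v$,*

$$q(t;v)\ge p\,e^{-\kappa\bar s}\Big(1-\sum_l(1-v_l/t)_+^k\Big). \tag{9}$$

*Proof.* First let $\beta=\infty$, and substitute $y_l=\xi_lv_l/t$. Then $q(t;v)$ is $\prod_l(t/v_l)$ times the volume of

$$\Big\{(\xi_0,y): y\ge0,\ \sum_ly_l<\xi_0\le1,\ y_l\le v_l/t\text{ for all }l\Big\}.$$

Without the last conditions the volume is $1/k!$. The part with $y_l>r$ has volume $(1-r)_+^k/k!$. This gives (7) and (9). Inequality (8) follows from $(1-e^s)_+^k\le s^2$.

Now let $\beta<\infty$ and $\psi(s)=\log q(1;e^{s_1},\dots,e^{s_d})$. The variables $y_l=\log\xi_l$ have a log-concave density, and the set $\{(s,y):\sum_le^{s_l+y_l-y_0}<1\}$ is convex. Marginals of log-concave functions are log-concave [14], so $\psi$ is concave.

Let $\mathcal D$ be the event $\sum_{l\ge1}\xi_l<\xi_0$, and let $\mu=\mathbb E[\xi_1^\beta\mid\mathcal D]$. A change of variables gives

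$$e^{\psi(s)-\psi(0)}=\mathbb E\Big[\exp\Big(-\sum_l\big(s_l+(e^{-\beta s_l}-1)\xi_l^\beta\big)\Big)\,\Big|\,\mathcal D\Big].$$

Set $\kappa=d(1-\beta\mu)$. By Jensen's inequality,

$$\psi(s)-\psi(0)\ge-\kappa\bar s-\mu\sum_l\big(e^{-\beta s_l}-1+\beta s_l\big). \tag{10}$$

The right side is smooth, and equality holds at $s=0$. So any supergradient of $\psi$ at $0$ equals the gradient of $-\kappa\bar s$. This proves (7).

The $\xi_l^\beta$ are independent Gamma variables of shape $1/\beta$. Their sum has mean $k/\beta$ and is independent of their ratios, hence of $\mathcal D$. On $\mathcal D$ we have $\sum_{l\ge1}\xi_l^\beta<\xi_0^\beta$, since $\beta\ge1$. Therefore $d\mu\le k/(2\beta)$. This gives $\kappa\ge(d-1)/2$ and $\mu\le1$, and (8) follows from (10). □

### 4.2 Dense systems

Let $\Phi$ be the standard normal distribution function.

**4.2 Theorem**
*Let $k=n$. Then $Z$ is almost surely either empty or $[n]$. For fixed $z\in\mathbb R$,*

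$$c=e^{-\gamma}\Big(1+\frac{\pi z}{\sqrt{6n}}\Big)\quad\Longrightarrow\quad\mathbb P(Z=[n])\to\Phi(z).$$

*For fixed $c<e^{-\gamma}$, w.h.p. $w_j^*\ge1-6\log n/(n-2)$ for every $j$.*

*Proof.* The first claim follows from Lemma 2.2. By Thm. 3.2, it suffices to prove the others for $\hat w$.

W.h.p. all $E_j$ lie in $[n^{-2},n]$. Take $v_j=E_j^{1/\kappa}$, so that $\log(v_l/v_j)=O(\log n/n)$. By (6)–(8), uniformly in $j$,

$$\log\frac{\Lambda_j(v)}{E_j}=\log c-\frac1{n-1}\sum_{l\ne j}\log E_l+O\Big(\frac{\log^2n}n\Big)=\log c-T_n+O\Big(\frac{\log^2n}n\Big),$$

where $T_n=\frac1n\sum_l\log E_l$.

If $\log c-T_n$ exceeds the error term, Lemma 3.4(b) gives $\hat w=0$. If $T_n-\log c$ exceeds it, Lemma 3.4(a) gives $\hat w_j\ge n^{-3/\kappa}\ge1-6\log n/(n-2)$ for all $j$. The variable $\log E_1$ has mean $-\gamma$ and variance $\pi^2/6$, so the central limit theorem finishes the proof. □

Here $m=c/p$. For uniform coefficients the threshold is $m=e^{-\gamma}n!$. For Laplace coefficients $p=2^{-d}$, and the threshold is $m=e^{-\gamma}2^{n-1}$.

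### 4.3 Rows of growing length

**4.3 Theorem**
*Let $c$ be fixed, and let $k\to\infty$ with $k\le n$. If $c<e^{-\gamma}$, then $Z=\varnothing$ w.h.p. If $c>e^{-\gamma}$, then $|Z|\ge(1-e^{-k/2})n$ w.h.p.*

*Proof.* Let $c<e^{-\gamma}$. We have $\mathbb E\,E_1^{-1/r}=\Gamma(1-1/r)$, and $\Gamma(1-1/r)^r\to e^\gamma$ as $r\to\infty$. Fix $r\ge2$ with $c\,\Gamma(1-1/r)^r<1$, and take $v_j=E_j^{1/\kappa}$. For $d\ge r$, apply (7), Maclaurin's inequality and the power mean inequality in turn:

$$\frac{\Lambda_j(v)}{E_j}\le c\operatorname{Avg}_L\prod_{l\in L}E_l^{-1/d}\le c\Big(\frac1{n-1}\sum_{l\ne j}E_l^{-1/d}\Big)^d\le c\Big(\frac1{n-1}\sum_{l\le n}E_l^{-1/r}\Big)^r.$$

The last expression does not depend on $j$ and is w.h.p. less than one. Lemma 3.4(a) and Thm. 3.2 give $Z=\varnothing$ w.h.p.

Let $c>e^{-\gamma}$. Fix $\eta\in(0,1)$ so small that $E'_j=\max(E_j,\eta)$ satisfies $\ell:=\mathbb E\log E_1'<\log c$. Let $S=\{j:E_j\le d\}$. By Markov's inequality, w.h.p. $n-|S|\le ne^{-k/2}$. Then a fraction $1-o(1)$ of the sets $L$ in (6) lie in $S$.

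On $S$ take $v_j=(E'_j)^{1/\kappa}$. All logarithmic ratios are $O(\log d/d)$, so the error in (8) tends to zero. By (8) and Jensen's inequality, uniformly in $j\in S$,

$$\Lambda_j^S(v)\ge(1-o(1))\,c\,E'_j\exp\Big(-\frac1{|S|-1}\sum_{l\in S\setminus\{j\}}\log E'_l\Big).$$

The average of $\log E_l'$ over $[n]$ tends to $\ell$ in probability. Restricting to $S$ can only lower it, and deleting $j$ raises it by $O(1/n)$. So w.h.p. $\Lambda^S_j(v)\ge(1-o(1))ce^{-\ell}E_j'>E_j$ for all $j\in S$. Apply Lemma 3.4(b) and Thm. 3.2. □

At the threshold, an expected fraction $\exp(-e^{-\gamma})\approx0.57$ of the variables are dominant in no row. Just above it, almost all of these collapse too, although the first iteration of (1) on a centred cube leaves them untouched.

## 5 The threshold for rows of fixed length

### 5.1 A variational quantity

Fix $k\ge3$. Let $\mathscr H$ be the set of nondecreasing functions $h:(0,\infty)\to(0,\infty)$. For a distribution function $G$ on $(0,\infty)$, let $Y_1,\dots,Y_d$ be independent with law $G$, and independent of the $\xi_l$. Put

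$$Q_h^G(t)=\mathbb P\Big(\sum_{l=1}^d\xi_l\,h(Y_l)<\xi_0\,h(t)\Big).$$

Write $Q_h$ when $G$ is the exponential law $F(y)=1-e^{-y}$. The event is monotone in each $Y_l$. Replacing one $Y_l$ at a time therefore gives

$$|Q^G_h(t)-Q_h(t)|\le d\,\|G-F\|_\infty. \tag{11}$$

Define

$$\rho=\inf_{h\in\mathscr H}\ \sup_{t>0}\frac{Q_h(t)}t,\qquad c_k=\frac p\rho. \tag{12}$$

Every $h$ has $Q_h(1)\ge pF(1)^d$, so $c_k$ is finite. Taking $h(t)=t^{1/\kappa}$ and using (7) gives

$$c_k\ge\Gamma(1-1/d)^{-d}. \tag{13}$$

The error in (11) is additive, whereas (12) needs a relative error for small $t$. The next lemma supplies it. Its proof uses $d\ge2$.

**5.1 Lemma**
*For every $\theta>0$ there is $g\in\mathscr H$ with the following properties, where $gh$ denotes the pointwise product.*
*(a) $Q_{gh}(t)\le Q_h(t)+\theta t$ for all $h\in\mathscr H$ and $t>0$.*
*(b) For each $B\ge1$ there is $t_B>0$ such that $Q^G_{gh}(t)\le\theta t$ for all $t\le t_B$, all $h\in\mathscr H$, and all $G$ with $G(y)\le By$ for every $y$.*

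*Proof.* Write $\lambda=\max(0,\log(1/t))$, and take $g(t)=\exp(-\eta\lambda^2)$ with $\eta>0$ small. Let $f$ be the density of $\xi_0$, which is bounded and nonincreasing.

For $t<1$, the event defining $Q^G_{gh}(t)$ implies, for every $l$, that

$$Y_l\le t^{2/3}\qquad\text{or}\qquad \xi_l<e^{-5\eta\lambda^2/9}\,\xi_0. \tag{14}$$

Indeed, if $Y_l>t^{2/3}$, then $h(Y_l)\ge h(t)$ and $g(t)/g(Y_l)\le e^{-5\eta\lambda^2/9}$. The second alternative has probability at most $C'e^{-5\eta\lambda^2/9}$, where $C'=f(0)\,\mathbb E\xi_0$. Using (14) for $l=1,2$ gives

$$Q^G_{gh}(t)\le B^2t^{4/3}+2C'e^{-5\eta\lambda^2/9}=o(t)\qquad(t\to0).$$

This proves (b) for any $\eta>0$.

For (a) we use two estimates. The event defining $Q_{gh}(t)$ implies the event defining $Q_h(t)$ unless some $Y_l<t$. Applying (14) to another index gives, for $t<1$,

$$Q_{gh}(t)-Q_h(t)\le d\,t\,\big(e^{-2\lambda/3}+C'e^{-5\eta\lambda^2/9}\big). \tag{15}$$

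Next, $Q_{gh}(t)$ is at most the probability obtained from $Q_h(t)$ by replacing each $\xi_l$, $l\ge1$, by $r_l\xi_l$, where $r_l=\min(1,g(Y_l)/g(t))$. For $0<r\le1$, the density of $r\xi_l$ is at most $f/r$. Its total variation distance from $\xi_l$ is therefore at most $1-r\le\log(1/r)$. Conditioning on the $Y_l$, we obtain for all $t>0$

$$Q_{gh}(t)-Q_h(t)\le d\int_0^t\log\frac{g(t)}{g(y)}\,dy\le d\eta\int_0^t\Big(2\lambda\log\frac ty+\log^2\frac ty\Big)dy=2d\eta(\lambda+1)t. \tag{16}$$

Use (16) when $\lambda\le\eta^{-2/3}$, and (15) otherwise. Both coefficients of $t$ then tend to zero uniformly as $\eta\to0$, which proves (a). □

### 5.2 The sharp threshold

**5.2 Theorem**
*Fix $k\ge3$ and $c>0$. If $c<c_k$, then $Z=\varnothing$ w.h.p. If $c>c_k$, there is $\delta>0$ such that $|Z|\ge\delta n$ w.h.p.*

*Proof.* Let $G_n$ be the empirical distribution function of $E_1,\dots,E_n$. Then $\|G_n-F\|_\infty\to0$ in probability. By Daniels' theorem [7], for $B>1$,

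$$\mathbb P\big(G_n(y)\le BF(y)\text{ for all }y\big)=1-1/B. \tag{17}$$

For $v>0$, let $\Psi_v(x)$ be the average of $q(x;v_{l_1},\dots,v_{l_d})$ over all $n^d$ index tuples. The tuples with distinct entries different from a given $j$ form a fraction $\pi_n\to1$. By (6),

$$\pi_n\Lambda_j(v)\le D\,\Psi_v(v_j)\le\Lambda_j(v)+D(1-\pi_n). \tag{18}$$

*Below the threshold.* Here $D\rho<1$. Choose $\theta>0$ with $D(\rho+3\theta)<1$, and $h\in\mathscr H$ with $Q_h(t)\le(\rho+\theta)t$ for all $t$. Take $g$ from Lemma 5.1, and fix $B>1$. With probability at least $1-1/B-o(1)$,

$$Q^{G_n}_{gh}(t)\le(\rho+3\theta)t\qquad\text{for all }t>0.$$

For $t\le t_B$ this follows from (17) and Lemma 5.1(b). For $t>t_B$ it follows from (11) and Lemma 5.1(a).

Let $v_j=g(E_j)h(E_j)$. Then $\Psi_v(v_j)=Q_{gh}^{G_n}(E_j)$, so (18) gives $\Lambda_j(v)\le E_j$ for all $j$ when $n$ is large. Hence $\hat w>0$. Since $B$ is arbitrary, Thm. 3.2 gives $Z=\varnothing$ w.h.p.

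*Above the threshold.* Suppose that $\mathbb P(\hat w>0)$ does not tend to zero. Along a subsequence, choose realizations with distinct $E_j$ such that $\hat w>0$, $\|G_n-F\|_\infty\to0$ and $\min_jE_j\to0$. By (3) and (18), $D\Psi_{\hat w}(\hat w_j)\le E_j+o(1)$, uniformly in $j$. Since $\Psi_{\hat w}$ is nondecreasing, sorting both vectors increasingly gives

$$D\,\Psi_{\hat w}(\hat w_{(i)})\le E_{(i)}+o(1).$$

Define $h\in\mathscr H$ by $h=\hat w_{(i)}$ on $[E_{(i)},E_{(i+1)})$, where $E_{(n+1)}=\infty$, and by $h=\hat w_{(1)}$ below $E_{(1)}$. Then $Q^{G_n}_h(t)=\Psi_{\hat w}(h(t))$. By (11), $Q_h(t)\le t/D+o(1)$, uniformly in $t$.

Given $\theta>0$, take $g$ and $t_1$ from Lemma 5.1, and take $n$ so large that this error is at most $\theta t_1$. The lemma gives $Q_{gh}(t)\le(1/D+2\theta)t$ for all $t$. Thus $\rho\le1/D$, contradicting $c>c_k$. So $Z\ne\varnothing$ w.h.p.

It remains to exclude a small $Z$. The number of rows supported in a given $s$-set is Poisson with mean at most $m(s/n)^k$. By Lemma 2.2,

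$$\mathbb P(0<|Z|<\delta n)\le\sum_{1\le s<\delta n}\binom ns\frac{(m(s/n)^k)^s}{s!}\le\sum_{1\le s<\delta n}\Big(\frac{e^2D}k\Big(\frac sn\Big)^{k-2}\Big)^s.$$

For small $\delta$, term $s$ is at most $2^{-s}$, and it tends to zero as $n\to\infty$. The sum therefore tends to zero. □

### 5.3 The value of the threshold

**5.3 Proposition**
*For every $\beta\in[1,\infty]$, $c_k\to e^{-\gamma}$ as $k\to\infty$. For $\beta=\infty$, let*

$$\varepsilon_k=d\,e^{-2d}+\frac{2d^2(d+1)}{(d-1)\binom{2d}d}=O(k^{5/2}4^{-k}).$$

*Whenever $\varepsilon_k<1$,*

$$\Gamma(1-1/d)^{-d}\le c_k\le\frac{\Gamma(1-1/d)^{-d}}{1-\varepsilon_k}.$$

*Proof.* By (13), $\liminf c_k\ge e^{-\gamma}$. Suppose that $c_k>c>e^{-\gamma}$ for infinitely many $k$. For each of them, Thm. 5.2 gives arbitrarily large $n$ with $\mathbb P(Z=\varnothing)\ge1/2$. This contradicts Thm. 4.3.

Now let $\beta=\infty$ and fix $k$. The lower bound is (13). For the upper bound, put $T=2d$, $S=\{j:E_j\le T\}$ and $v_j=E_j^{1/d}$. For $j\in S$, (9) gives

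$$\frac{\Lambda_j^S(v)}{E_j}\ge c\operatorname{Avg}_L\Big[\mathbf 1_{L\subseteq S}\prod_{l\in L}E_l^{-1/d}\Big(1-\sum_{l\in L}\big(1-(E_l/T)^{1/d}\big)^k\Big)\Big].$$

The bracket is integrable. Its average over all $d$-subsets of $[n]$ converges to its mean, by the law of large numbers for U-statistics [9]. The subsets containing $j$ contribute $o(1)$ uniformly in $j$, because $\max_lE_l^{-1/d}=o(n)$ in probability. The mean is $I^d-dI^{d-1}J$, where

$$I=\int_0^Ty^{-1/d}e^{-y}\,dy,\qquad J=\int_0^Ty^{-1/d}\big(1-(y/T)^{1/d}\big)^ke^{-y}\,dy.$$

Write $\Gamma_d=\Gamma(1-1/d)\ge1$. Then $\Gamma_d-e^{-T}\le I\le\Gamma_d$. The substitution $y=Tr^d$ gives

$$J\le Td\int_0^1r^{d-2}(1-r)^{d+1}\,dr=\frac{T(d+1)}{(d-1)\binom{2d}d}.$$

So the mean is at least $\Gamma_d^{\,d}(1-\varepsilon_k)$. If $c\,\Gamma_d^{\,d}(1-\varepsilon_k)>1$, Lemma 3.4(b) and Thm. 3.2 show that $Z\neq\varnothing$ w.h.p. By Thm. 5.2, every such $c$ is at least $c_k$. □

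**5.4 Example (Ten nonzeros per row)**
*For uniform coefficients $m/n=c\,(k-1)!$. With $k=10$ we have $\Gamma(8/9)^{-9}=0.50968\ldots$ and $\varepsilon_{10}<0.0042$. The threshold for $m/n$ therefore lies between $184{,}900$ and $185{,}800$.* □

## 6 Infeasibility

An empty limit point proves infeasibility, but an infeasible system can have a nonempty limit point [2, Sect. 4.1]. Let the entries of $b$ be independent, each with a density, and independent of $A$. The system is then almost surely infeasible once it has more than $n$ rows.

**6.1 Theorem**
*Fix $c>0$. Let $c^*=c_k$ if $k\ge3$ is fixed, and $c^*=e^{-\gamma}$ if $k\to\infty$. If $c<c^*$, then w.h.p. the limit point from $[-M,M]^n$ is nonempty for all $M$ above some value depending on $(A,b)$. If $c>c^*$, then w.h.p. the limit point is empty from every initial box.*

*Proof.* Let $c<c^*$, so that $Z=\varnothing$ w.h.p. Take $w$ in the relative interior of the polyhedral cone $K(A)$. Then $w>0$. We claim that almost surely all the inequalities defining the rules $R_{a,j}$ are strict at $w$.

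Suppose not. Since $k\ge3$ and $w>0$, each row has at most one tight inequality. The tight inequalities are equalities on all of $K(A)$. Their coefficient vectors are therefore linearly dependent, since otherwise a perturbation of $w$ would make them all strict. These vectors are distinct rows of $|A|$, each with one sign changed.

Take a minimal dependent family of them, of size $s$. Its rank is $s-1$. Given the supports, the entries are independent with densities, and there are finitely many choices of signs. So almost surely any family that can be matched to distinct columns of its supports is independent. By Hall's theorem and minimality, our family involves at most $s-1$ columns. It thus has full column rank on these columns, yet it annihilates the restriction of $w$ to them. This contradiction proves the claim.

For large $r$ we now have $r|a_{ij}|w_j+|b_i|\le r\sum_{l\ne j}|a_{il}|w_l$ for all $i,j$. Hence $[-rw,rw]$ is stable, which proves the first assertion.

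Let $c>c^*$. Split the rows into independent Poisson families $A'$ and $A''$, with parameters $c'\in(c^*,c)$ and $c-c'$. Put $Z'=Z(A')$. By Thms. 4.3 and 5.2, w.h.p. a fresh row is supported in $Z'$ with probability bounded away from zero. So w.h.p. some row of $A''$ is supported in $Z'$. By Lemma 2.2, more than $|Z'|$ rows of $A$ are then supported in $Z'$.

By Lemma 2.1, a nonempty stable box is a single point in the coordinates $Z'$. By (1), this point satisfies all the equations supported in $Z'$. These equations outnumber their unknowns, so they are almost surely inconsistent. □

## 7 Conclusion

For Poisson systems of linear equations and a cube centred at a solution, the limit point of FBBT has an exact description by independent exponential thresholds. In the random model of Sect. 4.1, this gives sharp thresholds for collapse and for detecting infeasibility. The critical number of equations depends heavily on the coefficient law. For long rows, however, the critical number of dominant rows per variable is $e^{-\gamma}$ throughout the family considered.

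Relaxing equations to inequalities preserves stable boxes, so the statements below the threshold remain true after such a relaxation. We have not determined the threshold for one-sided inequalities. Such a row can tighten several variables at once, and the proof of (4) no longer applies.
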